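# AFFINE VARIATIONAL INEQUALITIES IN WHICH ONLY THE CONSTRAINTS MOVE: UNIQUENESS, CONVEXITY AND INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $0\in Mx+q+N(x;\Delta(A,b))$, where $\Delta(A,b)=\{x: Ax\le b\}$, when $q$ is frozen and only $b$ varies, among the vectors for which $\Delta(A,b)\neq\emptyset$. We ask what remains of the Dontchev–Rockafellar theorem, by which the Aubin property in $q$ forces local uniqueness. No constraint qualification is imposed. Local uniqueness for all nearby $b$ is shown to imply existence, local uniqueness and Lipschitz continuity in $(q,b)$. If $\ker M=\ker M^T$, the Aubin property in $b$ makes $Mx$ locally unique and the solution sets locally convex. For every other $M$, two suitable constraints give a Lipschitz solution map with some disconnected values. For arbitrary $M$, an isolated solution around which the Aubin property in $b$ holds has topological index $\pm1$, so it persists under all small continuous perturbations of the operator. Such a solution can nevertheless split into a polytope and a homotopy circle.

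*Key words and phrases.* Affine variational inequality, right-hand side perturbation, Aubin property, range-symmetric matrix, topological index.

## 1. Introduction

In many equilibrium models the operator is known, while capacities and demands fluctuate. The basic linear model of this kind is the *affine variational inequality*

$$0\in Mx+q+N(x;\Delta(A,b)),\tag{1.1}$$

where $M\in\mathbb R^{n\times n}$, $A\in\mathbb R^{m\times n}$ and $\Delta(A,b)=\{x\in\mathbb R^n: Ax\le b\}$. Here $N(x;C)$ is the normal cone to a convex set $C$ at $x$, taken to be empty if $x\notin C$. Let $S(q,b)$ be the solution set of (1.1). We fix $x_0\in S(q_0,b_0)$ and put

$$S_0(b)=S(q_0,b),\qquad D=\{b\in\mathbb R^m:\Delta(A,b)\ne\emptyset\}.$$

Dontchev and Rockafellar [3] proved that the Aubin property of $q\mapsto S(q,b_0)$ implies local single-valuedness. Ioffe [11] gave another proof, and Ma and Sun [14] extended the theorem to $C^2$-cone reducible sets by an index computation. For the map $(q,b)\mapsto S(q,b)$, Lu and Robinson [13] gave a condition for local single-valuedness and Lipschitz continuity. Yao and Yen [17, 18] obtained conditions for the Aubin property of the same map by estimating the coderivative of $(x,b)\mapsto N(x;\Delta(A,b))$. Exact formulas for this coderivative are now available [10].

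When $q$ is frozen, the picture changes. Solution sets of convex quadratic programs are Lipschitz in $b$ without being singletons [12]. Gfrerer and Outrata [6] have sufficient conditions for the Aubin property which do not require a free additive parameter. We have not found results on the converse problem, namely what stability in $b$ alone *forces* on the solutions of (1.1).

**Definition 1.1.** (i) $S_0$ has the *Aubin property* around $(b_0,x_0)$ if there are neighborhoods $U$ of $b_0$, $V$ of $x_0$ and a number $\ell>0$ such that

$$\operatorname{dist}(x,S_0(b'))\le \ell\|b'-b\|\quad\text{for all } b,b'\in U\cap D,\ x\in S_0(b)\cap V.$$

(ii) $S_0$ is *inner semicontinuous* around $(b_0,x_0)$ if, for every $(b,x)\in\operatorname{gph}S_0$ near $(b_0,x_0)$, one has $\operatorname{dist}(x,S_0(b'))\to0$ as $b'\to b$ in $D$.

The distance to the empty set is $+\infty$. Clearly (i) implies (ii). Under the Slater condition $b_0\in\operatorname{int}D$, and the restriction to $D$ is void.

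Our question is the following. *What remains of the Dontchev–Rockafellar theorem when only the constraints move?* Translating the constraint set by $p$ amounts to adding $Mp$ to $q$, so the difficulty lies in singular $M$. The answer has four parts.

- Local uniqueness for all nearby $b$ already gives a single-valued Lipschitz localization in $(q,b)$ (Theorem 3.1).
- The theorem survives for all constraint systems, with $Mx$ in place of $x$, exactly when $\ker M=\ker M^T$ (Theorems 3.2 and 3.3).
- For every $M$, inner semicontinuity of $S_0$ around an isolated solution forces its index to be $\pm1$, with an explicit sign (Theorem 4.3).
- Even at an isolated solution, Lipschitz continuity of $S_0$ does not force the nearby solution sets to be connected (Theorem 5.2).

Section 2 collects the tools and reduces (1.1) to a conic model. Section 3 treats uniqueness and convexity, Section 4 computes the index, and Section 5 constructs the disconnected example.

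## 2. Normal maps and a conic model of the solution map

We write $R=\operatorname{rge}M$. The negative dual of a cone $K$ is $K^*$, the metric projection onto a closed convex set $C$ is $\Pi_C$, and the orthogonal projection onto a subspace $X$ is $P_X$. The operator $P_XM|_X:X\to X$ is denoted by $M[X]$, with determinant $1$ if $X=\{0\}$. A *polyhedron* is a polyhedral convex set. Lipschitz continuity of a multifunction refers to the Hausdorff distance.

Two standard facts will be used.

**(F1)** The solution set of a linear system with a fixed matrix is Lipschitz in the right-hand side, on the set of right-hand sides for which it is nonempty [9].

**(F2)** A single-valued map on a convex set, whose graph is a finite union of polyhedra, is piecewise affine and hence Lipschitz.

The *normal map* of $f:C\to\mathbb R^n$ is $f_C(y)=f(\Pi_Cy)+y-\Pi_Cy$. Its zeros are the points $x-f(x)$ with $0\in f(x)+N(x;C)$. The *index* of an isolated solution is the local Brouwer degree of $f_C$ at the corresponding zero. We refer to [5] for degree theory and basic existence results.

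**Theorem 2.1** (Robinson; Eaves and Rothblum). *Let $C$ be a nonempty polyhedron in a Euclidean space $X$, let $B:X\to X$ be linear, and put $G(r)=\{z:0\in Bz+r+N(z;C)\}$. Suppose that $G$ is inner semicontinuous at every point of its graph, or that each $G(r)$ has at most one element. Then $G(r)$ is a singleton for every $r\in X$.*

Indeed, $(B_C)^{-1}(-r)=\{z-Bz-r:z\in G(r)\}$. Hence $B_C$ is open, in the second case by invariance of domain. An open piecewise affine map is coherently oriented [4], and a coherently oriented normal map is a homeomorphism [16]. This is the route taken in [3].

Put $v_0=-Mx_0-q_0$ and $I=\{i:A_ix_0=(b_0)_i\}$. For $I'\subset I$, let $N_{I'}$ be the convex cone generated by the vectors $A_i^T$, $i\in I'$, with $N_\emptyset=\{0\}$. For $\beta\in\mathbb R^m$ and $r\in\mathbb R^n$ define

$$C(\beta)=\operatorname{argmax}\{\langle v_0,u\rangle:A_Iu\le\beta_I\},$$

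$$\Sigma(r,\beta)=\{u:0\in Mu+r+N(u;C(\beta))\},\qquad \Sigma_0(\beta)=\Sigma(0,\beta).$$

Let $D_0$ be the convex cone of all $\beta$ for which $A_Iu\le\beta_I$ is consistent. Since $v_0\in N_I$, we have $C(\beta)\ne\emptyset$ exactly for $\beta\in D_0$. The identity $C(\beta+Ap)=C(\beta)+p$ gives

$$\Sigma(r,\beta+Ap)=p+\Sigma(r+Mp,\beta).\tag{2.1}$$

The next lemma is a version for moving sets of the Reduction Lemma in [3]; compare also [13].

**Lemma 2.2.** *The graph of $\Sigma$ is a finite union of polyhedral cones. For all $(r,\beta,u)$ near the origin,*

$$b_0+\beta\in D\iff\beta\in D_0,\qquad x_0+u\in S(q_0+r,b_0+\beta)\iff u\in\Sigma(r,\beta).$$

*Proof.* The constraints outside $I$ hold strictly when $(\beta,u)$ is small. By (F1), a consistent system $A_Iu\le\beta_I$ has a solution of norm $O(\|\beta\|)$. This proves the first equivalence.

A solution $u$ of $A_Iu\le\beta_I$ with active set $I'$ lies in $C(\beta)$ if and only if $v_0\in N_{I'}$. In that case $N(u;C(\beta))=N_{I'}+\mathbb Rv_0$. Thus $u\in\Sigma(r,\beta)$ means that, for some $I'\subset I$,

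$$A_Iu\le\beta_I,\qquad A_{I'}u=\beta_{I'},\tag{2.2}$$

$$v_0\in N_{I'},\qquad -Mu-r\in N_{I'}+\mathbb Rv_0.\tag{2.3}$$

This describes the graph. For small $(\beta,u)$, the inclusion $x_0+u\in S(q_0+r,b_0+\beta)$ means that, for some $I'\subset I$, (2.2) holds and $v_0-Mu-r\in N_{I'}$. There are finitely many cones $N_{I'}$, all closed. Each one containing $v_0$ coincides near $v_0$ with $N_{I'}+\mathbb Rv_0$. So for small $(r,u)$ the last inclusion is equivalent to (2.3). □

**Lemma 2.3.** *Let $S_0$ be inner semicontinuous around $(b_0,x_0)$. Then $\Sigma_0$, as a map on $D_0$, has nonempty values and is inner semicontinuous at every point of its graph. For each $\beta\in D_0$, the same holds for $\Sigma(\cdot,\beta)$ as a map on $R$.*

*Proof.* Any point of $\operatorname{gph}\Sigma_0$ can be scaled into a prescribed neighborhood of the origin, so inner semicontinuity follows from Lemma 2.2. Applying it at $(0,0)$ along $t\beta$, $t\downarrow0$, gives $\Sigma_0(\beta)\neq\emptyset$. Finally, choose a linear map $p:R\to\mathbb R^n$ with $Mp(r)=r$. By (2.1), $\Sigma(r,\beta)=\Sigma_0(\beta+Ap(r))-p(r)$ for $r\in R$. □

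## 3. Uniqueness and convexity of the solutions

We first show that local uniqueness in $(q,b)$ can be tested with a single $q$. For linear programs, related equivalences between uniqueness and Lipschitz stability appear in [2].

**Theorem 3.1** (Uniqueness; arbitrary $M$). *The following are equivalent, where $U_1,U,V$ denote suitable neighborhoods of $q_0,b_0,x_0$.*

(i) *$S_0(b)\cap V$ has at most one element for every $b\in U$.*

(ii) *$S_0$ is inner semicontinuous around $(b_0,x_0)$, and $S_0(b)\cap V$ is finite for every $b\in U$.*

(iii) *The map $(q,b)\mapsto S(q,b)\cap V$ is single-valued and Lipschitz on $U_1\times(U\cap D)$.*

*Proof.* Clearly (iii) implies (i) and (ii). Assume (i) or (ii). By Lemma 2.2 and scaling, no set $\Sigma_0(\beta)$ contains a nondegenerate segment. In case (i), each of these sets has at most one element.

Fix $\beta\in D_0$. We claim that $\Sigma(r,\beta)$ is a singleton for all $r\in\mathbb R^n$. By (2.1) we may translate $C(\beta)$ so that $0$ lies in its relative interior. Let $X=\operatorname{span}C(\beta)$. If $u\in X$ and $M[X]u=0$, then $tu\in\Sigma_0(\beta)$ for small $|t|$, so $u=0$. Hence $M[X]$ is invertible.

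Put $p(r)=M[X]^{-1}P_Xr$. Then $r-Mp(r)\in X^\perp$, and every normal cone to $C(\beta)$ is invariant under addition of $X^\perp$. Therefore

$$\Sigma(r,\beta)=\Sigma(Mp(r),\beta)=\Sigma_0(\beta+Ap(r))-p(r)\qquad\text{for all } r\in\mathbb R^n.$$

In case (i), this set has at most one element. In case (ii), it is inner semicontinuous in $r$ by Lemma 2.3. Theorem 2.1 proves the claim.

By (F2), $\Sigma$ is Lipschitz on $\mathbb R^n\times D_0$. Since $\Sigma(0,0)=\{0\}$, Lemma 2.2 yields (iii). □

We now drop finiteness. A matrix with $\ker M=\ker M^T$ is called *range-symmetric*. The class contains all symmetric matrices, all nonsingular matrices, and all positive semidefinite matrices, symmetric or not.

**Theorem 3.2** (Convexity; the range-symmetric case). *If $\ker M=\ker M^T$, the following are equivalent.*

(i) *$S_0$ is inner semicontinuous around $(b_0,x_0)$.*

(ii) *$S_0$ has the Aubin property around $(b_0,x_0)$.*

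(iii) *For every sufficiently small ball $V$ centered at $x_0$, there is a neighborhood $U$ of $b_0$ such that, for each $b\in U\cap D$, the set $S_0(b)\cap V$ is nonempty and $Mx$ is constant on it.*

*In that case, the sets $S_0(b)\cap V$ are convex for small $U$ and $V$.*

*Proof.* Consider the property

$$M\Sigma_0(\beta)\text{ is a singleton for every }\beta\in D_0.\tag{3.1}$$

By Lemma 2.2 and scaling, (iii) implies (3.1).

Assume (i) and fix $\beta\in D_0$. Since $\ker M=R^\perp$, we have $M=M[R]P_R$. For $r\in R$ and $u\in C(\beta)$, the vector $Mu+r$ lies in $R$. Hence $u\in\Sigma(r,\beta)$ if and only if $z=P_Ru$ solves

$$0\in M[R]z+r+N(z;P_RC(\beta))$$

in the space $R$. The solution map of this problem is thus $r\mapsto P_R\Sigma(r,\beta)$. It is inner semicontinuous by Lemma 2.3, so it is single-valued by Theorem 2.1. Taking $r=0$ gives (3.1).

Now assume (3.1), and let $\bar u\in\Sigma_0(\beta)$. If $u\in C(\beta)$ and $Mu=M\bar u$, then $u-\bar u\in R^\perp$. Hence $\langle M\bar u,u-\bar u\rangle=0$, and $u\in\Sigma_0(\beta)$. Consequently

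$$\Sigma_0(\beta)=\{u:A_Iu\le\beta_I,\ (Mu,\langle v_0,u\rangle)=\mu(\beta)\},$$

where $\mu(\beta)=(M\bar u,\langle v_0,\bar u\rangle)$ does not depend on the choice of $\bar u$. The graph of $\mu$ is a linear image of $\operatorname{gph}\Sigma_0$, so $\mu$ is Lipschitz by (F2). Thus $\Sigma_0$ has convex values and, by (F1), is Lipschitz on $D_0$. Lemma 2.2 gives (ii), (iii) and the last assertion. Finally, (ii) implies (i). □

The hypothesis on $M$ cannot be weakened.

**Theorem 3.3** (Disconnectedness; all other matrices). *Let $\ker M\ne\ker M^T$ and $q_0=0$. There is $A\in\mathbb R^{2\times n}$ such that $S_0$ is Lipschitz on $\mathbb R^2$ and $S_0(b)$ has two components whenever $b_1>b_2$. Their distances from the origin tend to $0$ as $b\to0$, and $Mx$ takes different values on them.*

*Proof.* The two kernels have equal dimension, so there are $k\in\ker M$ and $e\in\mathbb R^n$ with $\langle Me,k\rangle=1$. Put $a=Me$. Both $R$ and $e^\perp$ meet $\operatorname{rge}M^T$ in proper subspaces of it. We can therefore choose $c\in\operatorname{rge}M^T\setminus R$ with $\langle c,e\rangle=-1$. Let $A$ have the rows $(a+c)^T$ and $(a-c)^T$.

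In the equation $Mx+\lambda_1(a+c)+\lambda_2(a-c)=0$ we must have $\lambda_1=\lambda_2$, because $c\notin R$. Thus $Mx=-\lambda a$ with $\lambda=2\lambda_1\ge0$. Since $c\perp\ker M$, it follows that $\langle c,x\rangle=\lambda$. If $\lambda>0$, both constraints are active, which means $\lambda=(b_1-b_2)/2$ and $\langle a,x\rangle=(b_1+b_2)/2$.

Put $\alpha=\min\{b_1,b_2\}$ and $\delta=\max\{(b_1-b_2)/2,0\}$. Then $S_0(b)$ is the union of the sets

$$\alpha k+\{x\in\ker M:\langle a,x\rangle\le0\},$$

$$\alpha k+\delta\big((1+\langle a,e\rangle)k-e\big)+\{x\in\ker M:\langle a,x\rangle=0\}.$$

Each is a fixed closed convex cone translated by a Lipschitz function of $b$ vanishing at $0$. On the first set $Mx=0$, and on the second $Mx=-\delta a$. □

## 4. Index of an isolated solution

In this section $M$ is arbitrary, and we assume:

**(H)** $x_0$ is an isolated point of $S_0(b_0)$, and $S_0$ is inner semicontinuous around $(b_0,x_0)$.

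Let $K=C(0)$ be the critical cone and $L=K\cap(-K)$. Put $G(r)=\Sigma(r,0)$. By Lemmas 2.2 and 2.3, $G(0)=\{0\}$, and $G$ is nonempty-valued and inner semicontinuous as a map on $R$.

The index theorem of [14] applies to normal maps that are open and discrete. Under (H), $M_K$ need have neither property. We shall instead deform the operator, using the cones

$$W=K^*\cap R,\qquad F(x)=K\cap(W\cap x^\perp)^\perp\quad(x\in K).$$

The set $F(x)$ is a face of $K$ containing $x$ and $L$. The deformation rests on the implication

$$\big[\,k\in F(x),\ \ -Mk\in N(x;K)\,\big]\ \Longrightarrow\ k=0.\tag{4.1}$$

To verify it, note that $N(x;K)=K^*\cap x^\perp$, so $-Mk\in W\cap x^\perp$. Hence $-Mk\in K^*\cap k^\perp$, which says that $k\in G(0)$.

**Lemma 4.1.** *Under* (H) *the following hold.*

(a) *$K\cap W^\perp=L$. In particular, $F(x)=L$ for $x\in L$, and $K\cap\ker M^T\subset L$.*

(b) *If $x\in K$ and $M^Tx\neq0$, then $\langle x,Mk\rangle>0$ for some $k\in F(x)$.*

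*Proof.* (a) Clearly $L\subset K\cap W^\perp$. Let $k\in K\cap W^\perp$ and take $z\in G(Mk)$. Then $z+k\in F(z)$ and $-M(z+k)\in N(z;K)$. By (4.1), $-k=z\in K$, so $k\in L$. The remaining assertions follow from $W\subset L^\perp$ and $\ker M^T=R^\perp\subset W^\perp$.

(b) Choose $w$ in the relative interior of $W\cap x^\perp$. Then $F(x)=K\cap w^\perp$ and $0\in G(-w)$. By inner semicontinuity on $R$, there are $k_t\in G(-w-tMM^Tx)$ with $k_t\to0$ as $t\downarrow0$. The vectors

$$w_t=w+tMM^Tx-Mk_t\in N(k_t;K)$$

tend to $w$. Since $K$ has finitely many normal cones, all closed, we have $w\in N(k_t;K)$ for small $t$. Thus $k_t\in F(x)$. Moreover,

$$0\ge\langle x,w_t\rangle=t\|M^Tx\|^2-\langle x,Mk_t\rangle.\qquad\square$$

The vector in (b) can be chosen continuously.

**Lemma 4.2.** *Under* (H)*, there is a positively homogeneous Lipschitz map $h:K\to K$ such that $h(x)\in F(x)$ for all $x\in K$, and $\langle x,Mh(x)\rangle>0$ whenever $M^Tx\ne0$.*

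*Proof.* Let $\{k_j\}$ and $\{w_i\}$ be finite sets generating the cones $K$ and $W$. Define

$$\mu_j(x)=\min\Big(\big\{\max(\langle x,Mk_j\rangle,0)\big\}\cup\big\{-\langle w_i,x\rangle:\langle w_i,k_j\rangle<0\big\}\Big)$$

and $h(x)=\sum_j\mu_j(x)k_j$. Each $\mu_j$ is piecewise linear and nonnegative on $K$.

For $x\in K$, the cone $W\cap x^\perp$ is generated by the $w_i$ orthogonal to $x$. Hence $\mu_j(x)>0$ if and only if $k_j\in F(x)$ and $\langle x,Mk_j\rangle>0$. This gives $h(x)\in F(x)$. The face $F(x)$ is generated by the $k_j$ it contains. So if $M^Tx\neq0$, Lemma 4.1(b) shows that some $\mu_j(x)$ is positive, and then $\langle x,Mh(x)\rangle>0$. □

**Theorem 4.3** (Index; arbitrary $M$). *Under* (H)*, we have $K\cap\ker M^T=\{0\}$, the operator $M[L]$ is invertible, and the index of $x_0$ equals $\operatorname{sgn}\det M[L]$.*

*Proof.* *Step 1: $K\cap\ker M^T=\{0\}$.* By Lemma 4.1(a), $Z=K\cap\ker M^T$ is a subspace of $L$. Put $K'=K\cap Z^\perp$. Then $K=K'+Z$, and $M^Tx\ne0$ on $K'\setminus\{0\}$. By compactness and homogeneity, there are $\varepsilon,c>0$ such that $h_\varepsilon(x)=h(x)+\varepsilon x$ satisfies

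$$\langle x,Mh_\varepsilon(x)\rangle\ge c\|x\|^2\qquad(x\in K').$$

Given $l\in L$, the variational inequality $0\in M(h_\varepsilon(x)-l)+N(x;K')$ is coercive, so it has a solution $x$. Since $R\perp Z$, we get $-M(h_\varepsilon(x)-l)\in N(x;K)$. Also $h_\varepsilon(x)-l\in F(x)$, so (4.1) gives $h_\varepsilon(x)=l$. Then $-\varepsilon x=h(x)-l\in K$, whence $x\in L$.

Thus $L\subset h_\varepsilon(L\cap Z^\perp)$. A Lipschitz map does not raise Hausdorff dimension, so $Z=\{0\}$.

*Step 2: $M[L]$ is invertible.* For $x\in L\setminus\{0\}$ we now have $h(x)\in F(x)=L$ and $\langle x,Mh(x)\rangle>0$. Hence $M[L]^T$ is injective.

*Step 3: first homotopy.* Define the linear map

$$\theta x=x-(M[L]^T)^{-1}P_LM^Tx.$$

It satisfies $\theta x-x\in L$, $\theta x\perp ML$ and $\ker\theta=L$. For $x\in K$ we have $\theta x\in K$ and $F(\theta x)=F(x)$. Put $\hat h(x)=h(\theta x)\in F(x)$. Then $\hat h=0$ on $L$, and

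$$\langle\theta x,M\hat h(x)\rangle>0\qquad(x\in K\setminus L).\tag{4.2}$$

As $\theta x\perp ML$, it follows that $\hat h$ maps $K\setminus L$ into itself. For $t\in[0,1]$ let

$$k_t(x)=(1-t)x+t\big(P_Lx+\hat h(x)\big)\in F(x),\qquad f_t(x)=Mk_t(x).$$

Suppose that $-f_t(x)\in N(x;K)$. Then $k_t(x)=0$ by (4.1). If $x\notin L$, then $k_t(x)$ is a convex combination of two points of the convex set $K\setminus L$, which is impossible. So $x\in L$, and $x=k_t(x)=0$.

*Step 4: second homotopy.* Starting from $g_0=f_1$, put

$$g_t(x)=MP_Lx+(1-t)M\hat h(x)+t(x-P_Lx).$$

Suppose that $-g_t(x)\in N(x;K)$. Then $g_t(x)$ is orthogonal to $x$ and to $L$, hence to $\theta x$. This reads

$$(1-t)\langle\theta x,M\hat h(x)\rangle+t\|x-P_Lx\|^2=0.$$

By (4.2), $x\in L$. Then $g_t(x)=Mx$ is orthogonal to $L$, and Step 2 gives $x=0$.

*Step 5: conclusion.* Along both homotopies the normal maps vanish only at $0$. So $M_K$ and $(g_1)_K$ have the same local degree there. Since $P_L\Pi_K=P_L$,

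$$(g_1)_K(y)=MP_Ly+(y-P_Ly).$$

This linear map is block triangular with respect to $L\oplus L^\perp$, and its determinant is $\det M[L]$.

Finally, let $y_0=x_0+v_0$. For small $y$ one has $\Pi_{\Delta(A,b_0)}(y_0+y)=x_0+\Pi_Ky$; see [5, Section 4.1]. Hence the normal map of (1.1) at $(q_0,b_0)$ coincides with $M_K(\cdot-y_0)$ near $y_0$. □

A nonzero index is the classical source of solvability under perturbations [5, 7]. Stability in $b$ therefore protects $x_0$ against changes of the operator, including changes of $q$ outside $R$.

**Corollary 4.4.** *Under* (H)*, there are $\ell,\eta_0>0$ with the following property. If $g:\mathbb R^n\to\mathbb R^n$ is continuous, $b\in D$, and*

$$\eta:=\|b-b_0\|+\max_{\|x-x_0\|\le1}\|g(x)\|\le\eta_0,$$

*then $0\in Mx+q_0+g(x)+N(x;\Delta(A,b))$ has a solution with $\|x-x_0\|\le\ell\eta$.*

*Proof.* We may assume $\eta>0$. The map $(y,b)\mapsto\Pi_{\Delta(A,b)}y$ is Lipschitz on $\mathbb R^n\times D$, by [19] or (F2). So for small $\eta$, on a fixed neighborhood of $y_0$, the perturbed normal map differs from $M_K(\cdot-y_0)$ by at most $c_1\eta$. By homogeneity, $\|M_K(y)\|\ge c_2\|y\|$ with $c_2>0$. The two maps therefore have the same degree $\pm1$ on the ball of radius $2c_1\eta/c_2$ about $y_0$. The projection onto $\Delta(A,b)$ of a zero in this ball is the required solution. □

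**Remark 4.5.** Isolatedness is needed. For $n=m=1$, $M=0$, $A=1$ and $q_0=0$, we have $S_0(b)=(-\infty,b]$, while $S(q,b)=\emptyset$ for $q>0$.

The operator must also be affine, both here and in Theorem 3.1. For $b$ near $1$, the problem $0\in x^2+N(x;[-b,\infty))$ has the locally unique solution $0$. It disappears when a positive constant is added to $x^2$.

## 5. An isolated solution which splits into two components

The reference solution in Theorem 3.3 is not isolated. In view of Theorem 4.3, one might expect that under (H) the nearby solution sets are at least connected. We show that they need not be. The rotating pattern below resembles the one behind the non-uniqueness example of Bernard and El Kharroubi [1] for the Skorokhod problem.

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let $\omega=e^{i\pi/3}$. Let $H$ be the hexagon with vertices $\omega^t$ and edges $H_t=[\omega^t,\omega^{t+1}]$, $t\in\mathbb Z_6$. To $H_t$ we *attach* the two points

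$$c_t=\tfrac56\,e^{5\pi i/12}\,\omega^t,\qquad d_t=\tfrac23\,e^{-\pi i/6}\,\omega^t.$$

List these points as $p_1,\dots,p_{12}$. They lie in the interior of $H$, whose inradius is $\sqrt3/2$. If $p_j$ is attached to $H_t$, put

$$\ell_j(\tau,\zeta)=\tfrac{\sqrt3}2\,\tau-\operatorname{Re}\big(e^{-\pi i/6}\omega^{-t}\zeta\big).$$

The inequalities $\ell_j\ge0$ define the cone $\widehat H$ generated by $\{1\}\times H$, and $\ell_j=0$ defines its facet over $H_t$.

Let $Q$ be the $3\times12$ matrix with columns $(1,p_j)$, and let $\Lambda$ be the $12\times3$ matrix with rows $\ell_j$. Take $M=\Lambda Q$ and $q_0=0$, and let $A$ be minus the identity matrix. With

$$\Gamma=\{(s,w)\in\mathbb R^{12}_+\times\widehat H:s_j\ell_j(w)=0\ \text{for all } j\},\qquad T(y)=\{s:(s,Qs-y)\in\Gamma\},$$

the substitution $s=x+b$ gives

$$S_0(b)=T(Qb)-b.\tag{5.1}$$

**Lemma 5.1.** *The multifunction $T$ is Lipschitz on $\mathbb R^3$.*

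*Proof.* As $\operatorname{gph}T$ is a closed cone, it suffices to prove the Aubin property around $(0,0)$. By the Mordukhovich criterion [15], this holds if every limiting normal to $\operatorname{gph}T$ at $(0,0)$ of the form $(y^*,0)$ is zero. In the variables $(s,w)$, we must show that a limiting normal to $\Gamma$ at the origin of the form $(-Q^Tu,u)$ has $u=0$.

For $(s,w)\in\Gamma$ put $J_+=\{j:s_j>0\}$ and $J_0=\{j:\ell_j(w)=0\}\supset J_+$. Varying $s$ and $w$ separately, we see that a Fréchet normal $(s^*,w^*)$ at $(s,w)$ satisfies

$$s_j^*\le0\ \ (j\in J_0),\qquad s^*_j=0\ \ (j\in J_+),\qquad w^*\in N\big(w;\widehat H\cap\{\ell_j=0,\ j\in J_+\}\big).$$

These closed conditions depend only on $(J_+,J_0)$. Hence every limiting normal satisfies them at some $(s,w)\in\Gamma$.

Suppose that $u\ne0$, and let $\varphi(p)=\langle u,(1,p)\rangle$, a nonzero affine function. Let $\Phi$ be the intersection of the edges to which the points $p_j$, $j\in J_+$, are attached, with $\Phi=H$ if $J_+=\emptyset$. Then

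$$\varphi(p_j)\ge0\ \ (j\in J_0),\qquad\varphi(p_j)=0\ \ (j\in J_+),\qquad\varphi\le0\ \text{on }\Phi,\qquad\langle u,w\rangle=0.$$

If $w\neq0$, we write $w=\tau(1,z)$ with $\tau>0$ and $z\in H$, so that $\varphi(z)=0$. Each of the following cases leads to a contradiction.

*Case 1: $J_+=\emptyset$.* Then $\varphi<0$ on $\operatorname{int}H$, so $J_0=\emptyset$. Thus $w\ne0$ and $z\in\operatorname{int}H$, contrary to $\varphi(z)=0$.

*Case 2: $J_+\ne\emptyset$, $w\neq0$, and $z$ is not a vertex.* Then $\Phi$ is an edge with $z$ in its relative interior. So $\varphi$ vanishes on $\Phi$ and at an interior point of $H$, whence $\varphi\equiv0$.

*Case 3: $J_+\ne\emptyset$, $w\ne0$, and $z$ is a vertex.* By symmetry let $z=1$. Then $J_0$ indexes the points $d_0,d_{-1},c_0,c_{-1}$. At these points the function $\sigma(p)=\operatorname{Im}p/(1-\operatorname{Re}p)$ takes, to two decimals, the values

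$$-0.79,\qquad-0.67,\qquad1.03,\qquad1.11.$$

Also $\sigma(\omega^{\pm1})=\pm\sqrt3$. For $j\in J_+$ and $p\in H\setminus\{1\}$ we have

$$\varphi(p)=\gamma\,(1-\operatorname{Re}p)\big(\sigma(p)-\sigma(p_j)\big),\qquad\gamma\ne0.$$

If $\gamma>0$, then $J_+$ indexes only $d_0$. So $\Phi=H_0$ contains $\omega$, but $\varphi(\omega)>0$. If $\gamma<0$, then $J_+$ indexes only $c_{-1}$. So $\Phi=H_{-1}$ contains $\omega^{-1}$, but $\varphi(\omega^{-1})>0$.

*Case 4: $J_+\neq\emptyset$ and $w=0$.* Then $\varphi\ge0$ on the hexagon $H'$ with vertices $c_t$. Its inradius $5\sqrt3/12$ exceeds $2/3$, so the $d_t$ are interior to $H'$. By symmetry we may assume that $J_+$ indexes either $c_0$ alone, or $c_{-1}$ and $c_0$. In both cases $1\in\Phi$.

The sides of $H'$ through $c_0$ have outer normals $e^{\pi i/4}$ and $e^{7\pi i/12}$. Since $5\sqrt3/12>\cos(\pi/4)>\cos(7\pi/12)$, the point $1$ lies strictly on the inner side of both. Hence $\varphi(1)>0$, a contradiction. □

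**Theorem 5.2** (Splitting of an isolated solution). *For the above data, $S_0(0)=\{0\}$ and $S_0$ is Lipschitz on $\mathbb R^{12}$. For every $\varepsilon>0$, the set $S_0(\varepsilon,\dots,\varepsilon)$ has exactly two components. One is a convex polytope, and the other is homotopy equivalent to a circle.*

*Proof.* The entries $\ell_j(1,p_k)$ of $M$ are positive, so $S_0(0)=\{0\}$. Lipschitz continuity follows from (5.1) and Lemma 5.1. Since $\sum_jp_j=0$, by homogeneity it remains to describe $T(y)$ for $y=(1,0)$.

The solutions with $Qs-y=0$ form the nonempty polytope $X_0=\{s\ge0:Qs=y\}$. Let $X_1$ be the set of the other solutions. For $s\in X_1$ we have $Qs-y=\tau(1,z)$ with $\tau=\sum_js_j-1>0$, and $z\in\partial H$ because $s\ne0$. The probability vector $s/(1+\tau)$ is supported on points attached to edges through $z$. Its barycenter $\tau z/(1+\tau)$ lies in the open segment $(0,z)$. Conversely, every probability vector with these two properties yields a point of $X_1$.

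The points $d_{-1},d_0,c_{-1},c_0$ have arguments $-90^\circ,-30^\circ,15^\circ,75^\circ$, so their convex hull misses $0$. By symmetry, $\tau$ is bounded away from $0$ on $X_1$. Hence $X_0$ and $X_1$ are disjoint closed sets.

Every $z\in H_0$ has argument in $[0^\circ,60^\circ]$. So the segment $[d_0,c_0]$ crosses $(0,z)$ exactly once. By symmetry, this produces an arc in $X_1$ parametrized by each edge $H_t$, and there are no other solutions for which $z$ is not a vertex. The solutions with $z=\omega^t$ form a convex polytope, which meets each of the two adjacent arcs in one endpoint. Thus $X_1$ consists of six disjoint polytopes joined cyclically by six arcs. □

**Remark 5.3.** A block diagonal matrix with $k$ copies of $M$ gives a Lipschitz solution map for which an isolated solution splits into $2^k$ components. By Theorem 4.3, its index is still $1$.

We leave open one further problem, related to the study of selections in [8].

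**Question.** *Does* (H) *imply that $S_0$ has a continuous selection through $(b_0,x_0)$, defined on a neighborhood of $b_0$ in $D$?*
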